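# Primal-Dual Proximal Algorithms with Correction Steps: A Weaker Stepsize Condition and Cases Where It Is Exact

Claude

*Autonomous unpublished manuscript*

**Abstract** Latafat and Patrinos derived a two-parameter family of relaxed primal-dual algorithms from asymmetric forward-backward-adjoint splitting (AFBA). We prove that the whole family, with matrix stepsizes and both smooth terms, converges under a condition with one free scalar. The value zero gives back their condition. Linear convergence under metric subregularity persists on the enlarged region.

In the absence of smooth terms we also prove converses. For monotone inclusions in the plane, with scalar stepsizes and a nonzero multiple of the identity as linear mapping, the condition is necessary for all parameter values, up to the strictness of one inequality. For convex problems with an arbitrary linear mapping, we find the exact stepsize range on a three-dimensional parameter region, for all parallel algorithms with relaxation at most $3/2$, and on a surface of algorithms with two correction steps. One of the latter converges without relaxation whenever $\gamma\sigma\|L\|^2\le 15/8$, where the earlier condition requires $\gamma\sigma\|L\|^2<1$. No unrelaxed member of the family reaches $2$.

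## 1 Introduction

This paper concerns the stepsizes of fully split methods for the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)+g(x)+(h\,\square\,l)(Lx). \tag{1}$$

Here $L$ is linear, all functions are proper closed convex, $f$ and $l^*$ have Lipschitz gradients, and $g,h$ are accessed through their proximal mappings.

Building on AFBA [8], Latafat and Patrinos [9] organized many such methods into one family, indexed by an extrapolation parameter $\theta$, a parameter $\mu$ that distributes a correction between the two variables, and a relaxation $\lambda$. The algorithms of Chambolle and Pock [4], Condat [6] and Vũ [14] correspond to $\theta=2$. The main result [9, Thm. 4.1] gives convergence under a matrix inequality that yields Fejér monotonicity.

Later work has concentrated on particular members. He, Ma, Xu and Yuan [7] treat $\mu=0$, $\lambda=1$, $\theta\in[1,2]$, where their bound agrees with that of [9]. Bai et al. [1] study a generalized AFBA scheme with two corrections, also by a Fejér argument. Li and Yan [11] go beyond the Fejér range for $\theta=\mu=\lambda=1$ and obtain the sharp bound $\gamma\sigma\|L\|^2<4/3$ for the Chambolle-Pock algorithm. Banert, Upadhyaya and Giselsson [2] and Upadhyaya [13] analyze that algorithm with general extrapolation and no correction. Large stepsizes are also available outside the family, by means of convex combinations [5].

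We replace the condition of [9] by a weaker one that applies to every $(\theta,\mu,\lambda)$ (Theorems 4.1 and 4.2), and we prove converses when there are no smooth terms (Theorem 5.2). Together these determine exact stepsize ranges for algorithms with one or two correction steps and general relaxation (Propositions 2.2–2.4). We do not determine the exact range for all parameters and all $L$ at once, and we make no claim of exactness in the presence of smooth terms.

The proof gives the primal and the dual monotonicity inequality different, frequency-dependent weights. The weights are Zames-Falb multipliers [16], used as in the theory of integral quadratic constraints [12, 10]. Inequalities between consecutive iterates already appear in [11, 2], and single-frequency obstructions to multipliers are studied in [17]. What is specific to this family is that the relevant determinant is affine in the cosine of the frequency. This is why one scalar suffices and why converses can be proved.

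Section 2 states the condition and its special cases. Section 3 contains the main estimate, and Section 4 derives convergence from it. Section 5 proves the converses and the special cases.

### Notation and Background

We write $\mathbb T$ for the complex unit circle and, for $\zeta\in\mathbb T$, set $\rho=|1-\zeta|^2\in[0,4]$. The notation $P\succ0$ means that $P$ is Hermitian positive definite, and $\|x\|_P^2=x^*Px$. The indicator of a set $X$ is $\iota_X$.

An operator $T$ is *metrically subregular* at $z^\star\in\operatorname{zer}T$ for $0$ if $d(z,\operatorname{zer}T)\le c_0\,d(0,Tz)$ for some $c_0$ and all $z$ near $z^\star$.

We use Yuan's lemma [15]: if two real quadratic forms satisfy $\max\{p_1,p_2\}\ge0$ everywhere, then some convex combination of them is positive semidefinite.

## 2 A Stepsize Condition for the Whole Family

We work with the inclusion

$$0\in T(x,u):=\begin{pmatrix}A_1x+C_1x+L^\top u\\ A_2u+C_2u-Lx\end{pmatrix},\qquad z=(x,u)\in\mathbb R^n\times\mathbb R^d. \tag{2}$$

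**Assumption I.**

(i) $A_1$ and $A_2$ are maximally monotone.

(ii) For some $\beta_f\ge0$ and $Q\succ0$, and all $x,x'$,
$$\beta_f\langle C_1x-C_1x',x-x'\rangle\ge\|C_1x-C_1x'\|^2_{Q^{-1}}.$$
The same holds for $C_2$ with $\beta_l\ge0$ and $R\succ0$.

(iii) $\operatorname{zer}T\neq\emptyset$.

Problem (1) corresponds to $A_1=\partial g$, $A_2=\partial h^*$, $C_1=\nabla f$ and $C_2=\nabla l^*$. Under [9, Assumption I] these operators satisfy Assumption I; part (ii) is the Baillon-Haddad theorem [3].

Throughout, $\theta\ge0$, $\mu\in[0,1]$, $\lambda\in(0,2)$ and $\Gamma,\Sigma\succ0$. We abbreviate

$$a=\mu(2-\theta),\quad b=(1-\mu)(2-\theta),\quad c=1-\theta,\quad \nu=2-\lambda,$$
$$K=\Sigma^{1/2}L\Gamma^{1/2},\qquad s=\|K\|^2.$$

Note that $ab\ge0$ and $c=a+b-1$. For scalar stepsizes $\Gamma=\gamma\,\mathrm{Id}$ and $\Sigma=\sigma\,\mathrm{Id}$ we have $s=\gamma\sigma\|L\|^2$.

> **Algorithm 1** (the family of [9]). Given $z^0=(x^0,u^0)$, for $k=0,1,\dots$ compute
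> $$\begin{aligned}\bar x^k&=(\mathrm{Id}+\Gamma A_1)^{-1}\big(x^k-\Gamma L^\top u^k-\Gamma C_1x^k\big),&\tilde x^k&=\bar x^k-x^k,\\ \bar u^k&=(\mathrm{Id}+\Sigma A_2)^{-1}\big(u^k+\Sigma L(x^k+\theta\tilde x^k)-\Sigma C_2u^k\big),&\tilde u^k&=\bar u^k-u^k,\end{aligned}$$
> $$z^{k+1}=z^k+\Lambda\tilde z^k,\qquad \Lambda=\lambda\begin{pmatrix}\mathrm{Id}&-a\Gamma L^\top\\ b\Sigma L&\mathrm{Id}\end{pmatrix}.$$

For $\kappa\in\mathbb R$ and $\zeta\in\mathbb T$, let $F_\kappa(\zeta)$ be the Hermitian matrix with blocks

$$\begin{aligned}F_{11}&=(1+\kappa\rho)\big(\nu\Gamma^{-1}-\tfrac{\beta_f}2Q\big)-\lambda b\,(c+\kappa\rho-2\lambda\kappa)\,L^\top\Sigma L,\\ F_{22}&=\nu\Sigma^{-1}-\tfrac{\beta_l}2R-\lambda a(1+2\lambda\kappa)\,L\Gamma L^\top,\\ F_{21}&=e_\kappa(\zeta)L-\kappa\lambda^2ab\,L\Gamma L^\top\Sigma L,\end{aligned}\tag{3}$$

where $e_\kappa(\zeta)=\lambda(1-b)-\theta+\kappa\lambda^2+\kappa\lambda(1-a)(\zeta-1)$.

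**Assumption II** (Convergence condition).

(i) $\lambda ab\,s<\nu$.

(ii) There is $\kappa>-\frac14$ such that $F_\kappa(\zeta)\succ0$ for all $\zeta\in\mathbb T$.

The scalar $\kappa$ does not enter the algorithm. The matrix $F_0$ is independent of $\zeta$, and the condition of [9, Eq. (9)] is precisely $\lambda^{-1}F_0\succ0$.

**Lemma 2.1.** (i) *If $F_0\succ0$, then Assumption II holds.*

(ii) *Suppose that $ab=0$, or that $\beta_lR$ is a multiple of $\Sigma^{-1}$ (for instance $\beta_l=0$). Then it suffices to check Assumption II(ii) at $\zeta=\pm1$.*

*Proof.* (i) The diagonal blocks of $F_0$ give $\lambda\max\{a,bc\}\,s<\nu$. If $0<b<1$, then $a\ge0$ and $ab\le a$. Otherwise $bc-ab=b(b-1)\ge0$. In both cases Assumption II(i) follows.

(ii) The block $F_{22}$ is independent of $\zeta$, and $F_{21}=B_0+\zeta B_1$ with real $B_0,B_1$. We claim that $B_0^\top F_{22}^{-1}B_1$ is symmetric. In the first case both $B_i$ are multiples of $L$. In the second, $\Gamma^{1/2}B_0^\top F_{22}^{-1}B_1\Gamma^{1/2}$ is a function of $K^\top K$. Since $\zeta+\bar\zeta=2-\rho$, the Schur complement $F_{11}-F_{21}^*F_{22}^{-1}F_{21}$ is therefore affine in $\rho$. □

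In the case of Lemma 2.1(ii), the condition consists of two real linear matrix inequalities in the single unknown $\kappa$.

We now describe three special cases, whose proofs are in Section 5. For fixed $L,\Gamma,\Sigma,\theta,\mu,\lambda$, we say that Algorithm 1 *converges on all convex problems* if it converges to a zero of $T$ from every $z^0$, for all $g,h$ with $\operatorname{zer}T\ne\emptyset$, when $f\equiv0$ and $l=\iota_{\{0\}}$.

The first case covers the algorithms whose proximal steps run in parallel ($\theta=0$), together with a region of sequential ones.

> **Proposition 2.2** (Parallel and nearly parallel algorithms). *Let $\lambda\le\frac32$ and let $L$ be arbitrary.*
>
> (i) *If $\theta\le2$ and $\theta\le\lambda(1-a)$, then Algorithm 1 converges on all convex problems if and only if $\lambda b\,s<2-\lambda$.*
>
> (ii) *If $\theta=0$ and $\mu\in[0,1]$, then it does so if and only if*
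> $$2\lambda\max\{\mu,1-\mu\}\,s<2-\lambda.$$

The bound in (i) is strictly larger than that of [9] whenever $\theta<\lambda(1-a)$; see (9) below. For the unrelaxed algorithms called PPCA and PDCA in [9], the threshold moves from $1/3$ to $1/2$.

In the second case the primal correction has coefficient one.

> **Proposition 2.3** (Two correction steps). *Let $\mu(2-\theta)=1$ and $\lambda\ge\theta$, and let $L$ be arbitrary.*
>
> (i) *Algorithm 1 converges on all convex problems if and only if $\lambda(1-\theta)s<\nu$ and there is $\kappa\in(-\frac14,0]$ such that*
> $$\ell^2\big(\theta+\kappa\lambda(2+\alpha)\big)^2<(1+4\kappa)\alpha^2,\qquad\alpha=\nu-\lambda(1-\theta)\ell^2,\tag{4}$$
> *for every singular value $\ell$ of $K$.*
>
> (ii) *For $(\theta,\mu,\lambda)=(\frac12,\frac23,1)$ this holds whenever $s\le15/8$, and it fails for some $K$ with $s=19/10$. If all nonzero singular values of $K$ are equal, it holds exactly when $s<2$.*
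>
> (iii) *No choice of $\theta\ge0$ and $\mu\in[0,1]$, on or off this surface, converges on all convex problems when $\lambda=1$ and $s\ge2$.*

For the algorithm in (ii), the condition of [9] is $s<1$. This algorithm evaluates $L$ and $L^\top$ twice per iteration, so its larger range does not by itself imply a lower running time.

The third case has at most one correction step. Define

$$q_\kappa(\zeta)=\lambda a(1+2\lambda\kappa)+\frac{\lambda b(c+\kappa\rho-2\lambda\kappa)+|e_\kappa(\zeta)|^2/\nu}{1+\kappa\rho},\qquad \chi=\inf_{\kappa>-1/4}\max\{q_\kappa(1),q_\kappa(-1)\}.$$

> **Proposition 2.4** (One correction step). *Let $\mu\in\{0,1\}$, with $\theta$ and $\lambda$ arbitrary.*
>
> (i) *Assumption II holds in each of the following cases:*
> $$\mu=0,\quad\beta_l=0,\quad \nu\Gamma^{-1}-\tfrac{\beta_f}2Q-\chi L^\top\Sigma L\succ0;$$
> $$\mu=1,\quad\beta_f=0,\quad \nu\Sigma^{-1}-\tfrac{\beta_l}2R-\chi L\Gamma L^\top\succ0.$$
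>
> (ii) *The constant $\chi$ is optimal for monotone inclusions: if $\chi s>\nu$, the algorithm fails to converge on some instance of (2) with $n=d=2$, $K=\sqrt s\,\mathrm{Id}$ and $C_1=C_2=0$.*
>
> (iii) *For $\mu=\lambda=1$, with $m=(1-\theta)(2-\theta)$,*
> $$\chi=\begin{cases}3/4,&m\le1/2,\\ m^2-m+1,&1/2<m<1,\\ m,&m\ge1.\end{cases}$$
> *If $m\notin(\frac12,1)$, then for every $L$ the algorithm converges on all convex problems if and only if $\chi s<1$.*

In (iii) the constant of [9] is $m+1$, which exceeds $\chi$ for every $\theta\ne3/2$.

Assumption II also covers the enlarged range of Li and Yan. Take $\theta=\mu=\lambda=1$, $\beta_l=0$, $Q=\mathrm{Id}$ and scalar stepsizes, with $\phi=\gamma\beta_f/2<1$. For $\kappa\le0$ the condition reads

$$s\Big(1+2\kappa+\frac{\kappa^2}{(1+4\kappa)(1-\phi)}\Big)<1.$$

For $\vartheta\in(\frac34,1)$, the choice $\kappa=(\vartheta-1)/(3-2\vartheta)$ shows that $\vartheta s\le1$ and $\phi<\vartheta(4\vartheta-3)/(2\vartheta-1)^2$ suffice. The corresponding requirement in [11] is $\phi<(4\vartheta-3)/(2\vartheta-1)$.

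## 3 A Stability Estimate without Fejér Monotonicity

For $w=(z,\xi)=(x,u,\xi_1,\xi_2)$, real or complex, define the quadratic forms

$$\begin{aligned}\Phi_1(w)&=\operatorname{Re}\langle v_1,x+\xi_1\rangle+\tfrac{\beta_f}4\|\xi_1\|_Q^2,& v_1&=-\Gamma^{-1}\xi_1-L^\top u,\\ \Phi_2(w)&=\operatorname{Re}\langle v_2,u+\xi_2\rangle+\tfrac{\beta_l}4\|\xi_2\|_R^2,& v_2&=-\Sigma^{-1}\xi_2+L(x+\theta\xi_1).\end{aligned}$$

Let $W(z)=(z,\tilde z)$, where $\tilde z$ is computed from $z$ as in Algorithm 1. The map $W$ is Lipschitz continuous, and $\tilde z=0$ if and only if $z\in\operatorname{zer}T$.

The first lemma is the three-point inequality of [9, Lem. 3.2], applied to each block separately.

**Lemma 3.1.** *Under Assumption I, $\Phi_i(W(z)-W(z'))\ge0$ for all $z,z'$ and $i=1,2$.*

*Proof.* At $W(z)$ we have $v_1-C_1x\in A_1\bar x$. Let $\Delta$ denote differences between the quantities at $z$ and $z'$. Monotonicity, Assumption I(ii) and Young's inequality give

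$$\langle\Delta v_1,\Delta\bar x\rangle\ge\langle\Delta C_1,\Delta x\rangle+\langle\Delta C_1,\Delta\tilde x\rangle\ge-\tfrac{\beta_f}4\|\Delta\tilde x\|_Q^2.$$

If $\beta_f=0$, then $\Delta C_1=0$ and the same bound holds. The argument for $\Phi_2$ is identical. □

**Lemma 3.2.** *If $\zeta\in\mathbb T\setminus\{1\}$ and $w=(z,\xi)$ satisfies $(\zeta-1)z=\Lambda\xi$, then*

$$-2\big[(1+\kappa\rho)\Phi_1(w)+\Phi_2(w)\big]=\xi^*F_\kappa(\zeta)\,\xi.\tag{5}$$

*Proof.* In $\Phi_1+\Phi_2$ the terms $\langle Lx,u\rangle$ cancel, which leaves

$$-(\Phi_1+\Phi_2)=\xi^*\begin{pmatrix}\Gamma^{-1}-\frac{\beta_f}4Q&-\frac\theta2L^\top\\-\frac\theta2L&\Sigma^{-1}-\frac{\beta_l}4R\end{pmatrix}\xi+\operatorname{Re}\,\xi^*Ez,\qquad E=\begin{pmatrix}\Gamma^{-1}&cL^\top\\-L&\Sigma^{-1}\end{pmatrix}.$$

Since $c-a=b-1$, the matrix

$$E\Lambda=\lambda\begin{pmatrix}\Gamma^{-1}+bc\,L^\top\Sigma L&(b-1)L^\top\\(b-1)L&\Sigma^{-1}+aL\Gamma L^\top\end{pmatrix}$$

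is symmetric. As $\operatorname{Re}(\zeta-1)^{-1}=-\frac12$, this proves (5) for $\kappa=0$.

Next, $\rho\,\Phi_1(w)=\Phi_1((\zeta-1)w)$, so

$$-2\rho\Phi_1(w)=2\operatorname{Re}\big\langle(\zeta-1)\Gamma^{-1}\xi_1+\lambda L^\top(\xi_2+b\Sigma L\xi_1),\ (\zeta-1)\xi_1+\lambda(\xi_1-a\Gamma L^\top\xi_2)\big\rangle-\tfrac{\beta_f}2\rho\|\xi_1\|_Q^2.$$

Expanding with $2\operatorname{Re}(\zeta-1)=-\rho$ gives the coefficient of $\kappa$ in (3). □

**Theorem 3.3** (Stability). *Let Assumptions I and II hold. There is a constant $C$ such that, for all $z^0$ and all $z^\star\in\operatorname{zer}T$,*

$$\sup_{k\ge0}\|z^k-z^\star\|^2+\sum_{k\ge0}\|\tilde z^k\|^2\le C\|z^0-z^\star\|^2.\tag{6}$$

*Proof.* **Step 1: the weights.** For $\eta_i\ge0$ and $j_i\in\{1,2\}$, put

$$M_i(\zeta)=|1+\eta_i-\eta_i\zeta^{-j_i}|^2=1+\eta_i(1+\eta_i)\,|1-\zeta^{j_i}|^2\ge1.$$

We choose these parameters so that $M_1=(1+\kappa\rho)M_2$. If $\kappa\ge0$, take $j_1=j_2=1$, $\eta_2=0$ and $\eta_1(1+\eta_1)=\kappa$. If $-\frac14<\kappa<0$, take $j_1=2$, $j_2=1$ and

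$$\eta_1(1+\eta_1)=\frac{\kappa^2}{1+4\kappa},\qquad\eta_2(1+\eta_2)=\frac{-\kappa}{1+4\kappa}.$$

The required identity then follows from $|1-\zeta^2|^2=\rho(4-\rho)$.

**Step 2: a summable extension of the trajectory.** The eigenvalues of $\Lambda$ are $\lambda(1\pm\mathrm i\sqrt{ab}\,\ell)$, with $\ell$ a singular value of $K$, and possibly $\lambda$. Hence $\Lambda$ is invertible, and

$$\mathrm{Id}-\Lambda\ \text{ has spectral radius less than }1\iff\lambda ab\,s<\nu.\tag{7}$$

Fix $N\ge2$. We construct $w^k=(\delta^k,\xi^k)$, $k\in\mathbb Z$, such that $\delta^{k+1}=\delta^k+\Lambda\xi^k$ for all $k$. Write $y^k=\delta^k+\xi^k$, with blocks $y_1^k,y_2^k$.

- For $k\le-2$ let $w^k=0$, and let $w^{-1}=(0,\Lambda^{-1}(z^0-z^\star))$.
- For $0\le k<N$ let $w^k=W(z^k)-W(z^\star)=(z^k-z^\star,\tilde z^k)$.
- For $k\ge N$, starting from $\delta^N=z^N-z^\star$, let
$$y_i^k=\frac{\eta_i}{1+\eta_i}\,y_i^{k-j_i},\qquad\xi^k=y^k-\delta^k,\qquad\delta^{k+1}=(\mathrm{Id}-\Lambda)\delta^k+\Lambda y^k.$$

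By (7), $w^k$ decays geometrically as $k\to\infty$.

**Step 3: an upper bound.** Let $w_i^k=(1+\eta_i)w^k-\eta_iw^{k-j_i}$ and

$$J=\sum_{k\in\mathbb Z}\big[\Phi_1(w_1^k)+\Phi_2(w_2^k)\big].$$

The transform $\hat w(\zeta)=\sum_kw^k\zeta^{-k}$ satisfies $(\zeta-1)\hat\delta=\Lambda\hat\xi$. By compactness, $F_\kappa(\zeta)\succeq2\varepsilon\,\mathrm{Id}$ on $\mathbb T$ for some $\varepsilon>0$. Parseval's identity, with normalized arc length, and Lemma 3.2 give

$$J=\int_{\mathbb T}\big[M_1\Phi_1(\hat w)+M_2\Phi_2(\hat w)\big]=-\frac12\int_{\mathbb T}M_2\,\hat\xi^*F_\kappa\hat\xi\le-\varepsilon\sum_{k\in\mathbb Z}\|\xi^k\|^2.$$

**Step 4: a lower bound.** For $k\ge N$ we have $(1+\eta_i)y_i^k-\eta_iy_i^{k-j_i}=0$. The inner product in $\Phi_i(w_i^k)$ therefore vanishes, and $\Phi_i(w_i^k)\ge0$.

For $2\le k<N$ we use the identity, valid for every quadratic form,

$$\Phi\big((1+\eta)w-\eta w'\big)=(1+\eta)\Phi(w)-\eta\Phi(w')+\eta(1+\eta)\Phi(w-w').$$

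With Lemma 3.1 it gives $\Phi_i(w_i^k)\ge\eta_i[\Phi_i(w^k)-\Phi_i(w^{k-j_i})]$. Since $\Phi_i(w^k)\ge0$ for $0\le k<N$, these terms sum to at least $-\eta_i[\Phi_i(w^0)+\Phi_i(w^1)]$.

The terms with $k\le1$ involve only $w^{-1},w^0,w^1$. By Lipschitz continuity of $W$, their norms are bounded by a constant times $\|z^0-z^\star\|$. Combining this with Step 3,

$$\sum_{k\in\mathbb Z}\|\xi^k\|^2\le C'\|z^0-z^\star\|^2,\tag{8}$$

with $C'$ independent of $N$, $z^0$ and $z^\star$. Letting $N\to\infty$ bounds the series in (6).

**Step 5: the iterates.** The tail $(\xi^{N+k})_{k\ge0}$ is the image of $(\delta^N,y^{N-1},y^{N-2})$ under a linear map that does not depend on $N$. All such tails thus lie in one finite-dimensional space of summable sequences, on which the $\ell^1$ and $\ell^2$ norms are equivalent. Since $\delta^k\to0$,

$$z^N-z^\star=-\Lambda\sum_{k\ge N}\xi^k.$$

Hence (8) bounds $\|z^N-z^\star\|^2$ uniformly in $N\ge2$. The indices $0$ and $1$ are covered by Lipschitz continuity. □

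## 4 Convergence Analysis

Estimate (6) may be restarted at any iterate, and this takes the place of Fejér monotonicity. By Lemma 2.1(i), the next theorem contains [9, Thm. 4.1].

**Theorem 4.1** (Convergence). *Let Assumptions I and II hold. Then the sequence $(z^k)$ generated by Algorithm 1 converges to a point of $\operatorname{zer}T$.*

*Proof.* By (6), $(z^k)$ is bounded and $\tilde z^k\to0$. Let $z^{k_j}\to z^\infty$. Continuity of $W$ gives $z^\infty\in\operatorname{zer}T$. Applying (6) with initial point $z^{k_j}$ and $z^\star=z^\infty$, we obtain

$$\sup_{k\ge k_j}\|z^k-z^\infty\|^2\le C\|z^{k_j}-z^\infty\|^2\to0.\qquad\square$$

### Linear Convergence

**Theorem 4.2** (Linear convergence). *Let Assumptions I and II hold, and let $z^\infty$ be the limit of $(z^k)$. If $T$ is metrically subregular at $z^\infty$ for $0$, then $z^k\to z^\infty$ R-linearly.*

*Proof.* The two resolvent steps show that

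$$\begin{pmatrix}-\Gamma^{-1}\tilde x^k+L^\top\tilde u^k+C_1\bar x^k-C_1x^k\\-\Sigma^{-1}\tilde u^k-cL\tilde x^k+C_2\bar u^k-C_2u^k\end{pmatrix}\in T\bar z^k.$$

The norm of this vector is at most a constant times $\|\tilde z^k\|$. Since $\bar z^k\to z^\infty$, subregularity gives $d(z^k,\operatorname{zer}T)\le c_1\|\tilde z^k\|$ for some $c_1$ and all large $k$.

Let $t_k=\sum_{j\ge k}\|\tilde z^j\|^2$. Restarting (6) at $z^k$, with $z^\star$ a nearest zero of $T$, yields

$$t_k\le Cc_1^2\|\tilde z^k\|^2=Cc_1^2\,(t_k-t_{k+1}).$$

Thus $t_k$ decays geometrically, and so does $\|z^k-z^\infty\|\le\|\Lambda\|\sum_{j\ge k}\sqrt{t_j}$. □

For problem (1) under [9, Assumption I], $T$ is metrically subregular at every zero when $f,g,h,l$ are piecewise linear-quadratic [9, Lem. 4.5]. The growth conditions of [9, Lem. 4.3] also imply subregularity. The R-linear conclusion of [9, Cor. 4.6] therefore extends to Assumption II. We do not extend its Q-linear statement, which refers to the Fejér metric.

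## 5 Necessity and Exact Stepsize Ranges

Unless stated otherwise, $C_1=C_2=0$ and $\beta_f=\beta_l=0$ in this section.

A congruence with $\operatorname{blkdiag}(\Gamma^{1/2},\Sigma^{1/2})$ and a singular value decomposition of $K$ split $F_\kappa(\zeta)$ into blocks. There are scalar blocks $\nu(1+\kappa\rho)$ or $\nu$, which are positive for $\kappa>-\frac14$. There is also one $2\times2$ block for each singular value $\ell$, given by (3) with $\Gamma=\Sigma=1$ and $L=\ell$. For such a block, put

$$\alpha_1=\nu-\lambda b\ell^2,\qquad\alpha_2=\nu-\lambda ac\ell^2,\qquad\tau=\theta-\lambda(1-a)+\kappa\lambda(\nu+a\lambda+a\alpha_1).$$

**Lemma 5.1.** *Consider one $2\times2$ block.*

(i) *$F_\kappa(-1)$ is congruent to, and has the same determinant as,*
$$\begin{pmatrix}(1+4\kappa)\alpha_1&-\ell\tau\\-\ell\tau&\alpha_2\end{pmatrix}.$$

(ii) *We have $\det F_\kappa(\zeta)=\det F_\kappa(1)+\kappa\rho\Psi$, where*
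$$\Psi=\alpha_1\big[\nu-\lambda a\ell^2-\kappa\lambda^2a(1+a)\ell^2\big]-\lambda(1-a)\ell^2\omega,$$
$$\omega=\lambda(1-a)+(1-\lambda)\big(\theta+\kappa\lambda(1+a)\big).$$

*Proof.* (i) At $\zeta=-1$ we have $z+\xi=D\xi$ and $-(v_1,v_2)=H\xi$, where

$$D=\frac12\begin{pmatrix}\nu&a\lambda\ell\\-b\lambda\ell&\nu\end{pmatrix},\qquad H=\frac12\begin{pmatrix}2-\lambda b\ell^2&-\lambda\ell\\(\lambda-2\theta)\ell&2-\lambda a\ell^2\end{pmatrix},\qquad\det D>0.$$

Let $G=\operatorname{diag}(1+4\kappa,1)\,H\operatorname{adj}D$. By (5), $F_\kappa(-1)=D^\top(G+G^\top)D/\det D$. Multiplying out shows that $G+G^\top$ is the stated matrix.

(ii) With $p=\lambda(1-a)\ell$ we have

$$F_{11}(\zeta)=F_{11}(1)+\kappa\rho\alpha_1,\qquad|F_{21}(\zeta)|^2=F_{21}(1)^2-\kappa\rho\,p\,\big(F_{21}(1)-\kappa p\big).$$

Substituting $F_{21}(1)-\kappa p=\ell(\kappa\lambda a\alpha_1-\omega)$ gives the claim. □

In particular, without smooth terms the condition of [9] requires, for every singular value,

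$$\alpha_1>0,\qquad\alpha_2>0,\qquad\alpha_1\alpha_2>\ell^2\big(\theta-\lambda(1-a)\big)^2.\tag{9}$$

**Theorem 5.2** (Necessity). *Let $\theta\ge0$, $\mu\in[0,1]$ and $\lambda\in(0,2)$ be arbitrary, and let there be no smooth terms.*

(i) *For any $L,\Gamma,\Sigma$, if Algorithm 1 converges on all convex problems, then Assumption II(i) holds and $F_\kappa(-1)\succ0$ for some $\kappa>-\frac14$.*

(ii) *Let $n=d=2$, let the stepsizes be scalar, and let $L$ be a nonzero multiple of the identity. Suppose that Algorithm 1 converges to a zero of $T$ from every $z^0$, for all maximally monotone $A_1,A_2$ with linear graphs. Then Assumption II(i) holds, and there is a bounded sequence $\kappa_j>-\frac14$ such that*
$$F_{\kappa_j}(-1)\succ0,\qquad\liminf_{j}\lambda_{\min}\big(F_{\kappa_j}(1)\big)\ge0.$$

By Lemma 2.1(ii), the conclusion of (ii) differs from Assumption II only in the strictness of the inequality at $\zeta=1$.

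*Proof.* Taking $A_1=A_2=\partial\iota_{\{0\}}$ gives $z^{k+1}=(\mathrm{Id}-\Lambda)z^k$ and $\operatorname{zer}T=\{0\}$. By (7), Assumption II(i) is necessary in both parts.

We next record a consequence of Yuan's lemma. Fix $\zeta\ne1$ and regard $\Phi_1,\Phi_2$ as forms in $\xi$, through $z=\Lambda\xi/(\zeta-1)$. For $\zeta=-1$ we may take $\xi$ real. Suppose that $\min\{\Phi_1,\Phi_2\}<0$ for all $\xi\ne0$. Yuan's lemma, applied to $-\Phi_i-\varepsilon\|\xi\|^2$ for small $\varepsilon>0$, gives a negative definite convex combination of $\Phi_1$ and $\Phi_2$. After a small perturbation both weights are positive. By (5), we have the following alternative:

(∗) *Either $F_\kappa(\zeta)\succ0$ for some $\kappa$ with $1+\kappa\rho>0$, or there is $\xi\ne0$ with $\Phi_1\ge0$ and $\Phi_2\ge0$.*

In the second case $z\ne0$, and we write $(\bar x,\bar u)=z+\xi$.

(i) Suppose that the second case occurs at $\zeta=-1$, so that $\langle v_1,\bar x\rangle\ge0$ and $\langle v_2,\bar u\rangle\ge0$. Set

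$$g=|\langle v_1,\cdot\rangle|,\qquad h^*=|\langle v_2,\cdot\rangle|.$$

Then $0\in\operatorname{zer}T$, $\pm v_1\in\partial g(\pm\bar x)$ and $\pm v_2\in\partial h^*(\pm\bar u)$. Started at $z$, the algorithm produces $z+\Lambda\xi=-z$ and then returns to $z$. This contradicts convergence.

(ii) Identify $\mathbb R^2$ with $\mathbb C$ and apply (∗) to the single $2\times2$ block. Suppose that the second case occurs at some $\zeta\ne1$. Let the graph of $A_1$ be the complex line through $(\bar x,v_1)$, or let $A_1=0$ if this pair vanishes. The graph is a monotone subspace of real dimension two, so $A_1$ is maximally monotone. Define $A_2$ in the same way from $(\bar u,v_2)$. Then $z^k=\zeta^kz$ is a nonconvergent trajectory, a contradiction.

Consequently, the set $I_\rho=\{\kappa\in\mathbb R:F_\kappa(\zeta)\succ0\}$ is nonempty for every $\rho\in(0,4]$. It is an open interval because $F_\kappa$ is affine in $\kappa$. The interval $I_4$ meets $(-\frac14,\infty)$, and by Lemma 5.1(i) it does not contain $-\frac14$. Hence $I_4\subset(-\frac14,\infty)$.

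Fix $\varepsilon\in(0,4)$. Since $F_{22}$ is independent of $\rho$ and the determinant is affine in $\rho$,

$$I_\rho\subset I_\varepsilon\cup I_4\qquad\text{for all }\rho\in[\varepsilon,4].$$

If $I_\varepsilon$ and $I_4$ were disjoint, each $I_\rho$ would meet exactly one of them. This would partition $[\varepsilon,4]$ into two nonempty relatively open sets, which is impossible. We may therefore choose $\kappa_j\in I_{1/j}\cap I_4$.

If $\kappa_j\to\infty$ along a subsequence, dividing by $\kappa_j$ shows that the coefficient of $\kappa$ in $F_\kappa(1)$ is positive semidefinite. But its determinant is $-\lambda^4\ell^2(1+ab\ell^2)^2<0$. So $(\kappa_j)$ is bounded, and the conclusion follows by continuity in $\zeta$. □

It remains to prove the three special cases.

*Proof of Proposition 2.2.* By Theorem 5.2(i) and Lemma 5.1(i), $\alpha_1>0$ and $\alpha_2>0$ are necessary at $\ell^2=s$. This proves necessity in (i), and also in (ii), where $c=1$.

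For sufficiency in (i), let $\Delta=\lambda(1-a)-\theta\ge0$. The hypotheses give $0\le a\le1$ and

$$b=2-\theta-a\ge2-\tfrac32(1-a)-a=\tfrac{1+a}2\ge a.$$

Suppose that $\lambda bs<\nu$. Then Assumption II(i) holds, and in every block

$$\alpha_1>0,\qquad\alpha_2-\alpha_1=\lambda\ell^2(1-a)(a+b)\ge0.$$

Choose

$$\kappa=\frac{\Delta}{\lambda(\nu+a\lambda)}\in\Big[0,\frac1{\nu+a\lambda}\Big].$$

Then $\tau=\kappa\lambda a\alpha_1$, and

$$\ell^2(\kappa\lambda a)^2\le\frac ab\cdot\frac{\nu a\lambda}{(\nu+a\lambda)^2}\le\frac14.$$

By Lemma 5.1(i), $F_\kappa(-1)\succ0$ and $\det F_\kappa(-1)\ge(\frac34+4\kappa)\alpha_1\alpha_2$.

We claim that $\omega\ge0$. This is clear for $\lambda\le1$. For $1<\lambda\le\frac32$ we have $(\lambda-1)(1+a)\le\nu+a\lambda$, so $\omega\ge\lambda(1-a)-\theta-\Delta=0$.

Since $c\le1$, it follows that $\Psi\le\alpha_1(\nu-\lambda a\ell^2)\le\alpha_1\alpha_2$. Hence

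$$\det F_\kappa(1)=\det F_\kappa(-1)-4\kappa\Psi\ge\tfrac34\alpha_1\alpha_2>0.$$

As $F_{22}>0$, we get $F_\kappa(1)\succ0$. Lemma 2.1(ii) and Theorem 4.1 now apply.

Part (ii) for $\mu\le\frac12$ is a special case of (i). When $\theta=0$, exchanging $(x,A_1,\Gamma)$ with $(u,A_2,\Sigma)$ and replacing $L$ by $-L^\top$ turns Algorithm 1 into itself with $1-\mu$ in place of $\mu$. This covers $\mu\ge\frac12$. □

*Proof of Proposition 2.3.* (i) Here $a=1$ and $b=c=1-\theta\ge0$. Thus $\alpha_1=\alpha_2=\alpha$ and $\tau=\theta+\kappa\lambda(2+\alpha)$. For $\kappa>-\frac14$, Lemma 5.1(i) shows that $F_\kappa(-1)\succ0$ is equivalent to $\alpha>0$ and (4) in every block.

Theorem 5.2(i) gives necessity with some $\kappa>-\frac14$. If this $\kappa$ is positive, then $\lambda\ge\theta$ gives

$$\tau\ge\theta(1+2\kappa)\ge\theta\sqrt{1+4\kappa},$$

so (4) also holds with $\kappa=0$.

Conversely, let the stated condition hold with $\kappa\le0$. Assumption II(i) is the inequality $\lambda(1-\theta)s<\nu$. Only $F_{11}$ depends on $\zeta$, and $F_{11}(\zeta)-F_{11}(-1)=\kappa(\rho-4)\alpha\ge0$. Thus Assumption II(ii) holds as well.

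(ii) Put $y=\ell^2/2<1$, $t=(3-y)/(1-y)$ and $r=1+4\kappa$. Then (4) becomes

$$y(rt-1)^2<8r.$$

For $r=1/20$ this reads $y(t-20)^2<160$. On the intervals $[0,\frac12]$, $[\frac12,\frac23]$ and $[\frac23,\frac{15}{16}]$ for $y$, the variable $t$ ranges over $[3,5]$, $[5,7]$ and $[7,33]$. The left-hand side is accordingly at most $144.5$, $150$ and $158.5$. This proves convergence for $s\le15/8$.

Now let $K$ have squared singular values $19/10$ and $6/5$. The two requirements are

$$\tfrac{19}{20}\,\frac{(41r-1)^2}{r}<8,\qquad\tfrac35\,\frac{(1-6r)^2}{r}<8.$$

At $r=1/25$ the left-hand sides equal $9.728$ and $8.664$. The first increases for $r\ge1/25$, and the second decreases for $r\le1/25$. So no $r>0$ satisfies both.

If there is only one nonzero singular value and $s<2$, take $r=1/t$. The inequality $s<2$ is necessary by (i).

(iii) Take $g=0$ and $h^*=0$. Along the top singular pair of $K$, the iteration is linear with a $2\times2$ matrix of trace $2-2s$ and determinant $1-s+abs^2$. The only zero of $T$ in this plane is the origin, so both eigenvalues must lie in the open unit disc. This requires $abs<1$ and $4-3s+abs^2>0$, which together give $s<2$. □

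*Proof of Proposition 2.4.* (i) Smooth terms are allowed in this part. Since $ab=0$, Assumption II(i) is automatic. For $\mu=0$ and $\beta_l=0$, eliminating $F_{22}=\nu\Sigma^{-1}$ leaves the Schur complement

$$(1+\kappa\rho)\big[\nu\Gamma^{-1}-\tfrac{\beta_f}2Q-q_\kappa(\zeta)L^\top\Sigma L\big].$$

For $\mu=1$ and $\beta_f=0$, eliminating $F_{11}=(1+\kappa\rho)\nu\Gamma^{-1}$ leaves

$$\nu\Sigma^{-1}-\tfrac{\beta_l}2R-q_\kappa(\zeta)L\Gamma L^\top.$$

Choose $\kappa$ sufficiently close to optimal in the definition of $\chi$, and apply Lemma 2.1(ii).

(ii) Suppose that all such instances converge. Theorem 5.2(ii) and the Schur complements above give $s\,q_{\kappa_j}(-1)<\nu$ and $\limsup_js\,q_{\kappa_j}(1)\le\nu$. Hence $\chi s\le\nu$.

(iii) Here $m=a(a-1)$ and $(1+2a)(3-2a)=3-4m$. With $r=1+4\kappa$,

$$q_\kappa(1)=(\kappa+2a-1)^2-3m,\qquad q_\kappa(-1)=m+\frac{\big((1+2a)r+3-2a\big)^2}{16r}.$$

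Both functions are convex in $\kappa$. The inequality $(X+Y)^2\ge\max\{0,4XY\}$ gives $q_\kappa(-1)\ge\max\{m,\frac34\}$.

If $m\le\frac12$, then $1+2a\in[2-\sqrt3,2+\sqrt3]$. Taking $r=(3-2a)/(1+2a)$ gives $q_\kappa(-1)=\frac34$ and

$$q_\kappa(1)-\tfrac34=(2a-1)^2\Big[\Big(1-\frac1{2(1+2a)}\Big)^2-\frac34\Big]\le0.$$

If $m\ge1$, take $r=(2a-3)/(1+2a)>0$. Then $q_\kappa(-1)=m$ and

$$q_\kappa(1)-m=\frac{4(1-m)}{(1+2a)^2}\le0.$$

If $\frac12<m<1$ and $a\ne\frac32$, take $r=(3-2a)^2$. Both functions then equal $m^2-m+1$. Their derivatives in $\kappa$ are

$$2(m+1)>0\qquad\text{and}\qquad\frac{(3-4m)^2-1}{4(3-2a)^2}<0,$$

so this choice is optimal. If $a=\frac32$, both functions increase with $r$, and their maximum tends to $\frac{13}{16}=m^2-m+1$ as $r\downarrow0$.

Finally, Theorem 5.2(i) shows that convergence on all convex problems forces $s\,q_\kappa(-1)<1$ for some $\kappa>-\frac14$, and hence $s\max\{m,\frac34\}<1$. For $m\notin(\frac12,1)$ this is $\chi s<1$, which is sufficient by (i). □
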